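# Predicting learning in bilateral bargaining games with risk-averse traders is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bichler et al. (2023) report that learning algorithms consistently find equilibria of the bilateral double auction, also with risk-averse traders. We show that, for Simultaneous Online Dual Averaging (SODA), this observation cannot become a guarantee for all priors and initializations. We consider the average mechanism with one buyer, one seller, independent finite priors, no overbidding, and utility $x^\rho$ of surplus $x$. For $\rho=1/2$, we give a market with four prices and five types per trader in which SODA cycles forever from an open set of initial strategies. For every fixed rational $\rho\in(0,1)$, we show that suitable priors and initial strategies make SODA execute any given Boolean program. It is therefore PSPACE-hard to decide whether SODA converges from a given initialization, and whether its long-run relative efficiency is below 1% or above 99%. Convergent runs can take doubly exponential time. The hard instances use exponentially small probabilities and price differences.

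*Keywords:* Double auctions, Equilibrium learning, Risk aversion, Computational complexity

## 1. Introduction

A sealed-bid double auction with one buyer and one seller is the smallest market with private information on both sides. In the average mechanism, the good changes hands if the bid is at least the ask, and the traders split the difference. Each trader faces a single trade-off between a better price and a higher chance of trade. Nevertheless, the game has many equilibria, and explicit formulas exist only for special priors.

### 1.1. Equilibrium Computation

Bichler et al. (2023) approach this game with two learning algorithms, Neural Pseudogradient Ascent (NPGA) and SODA. They prove local convergence of NPGA for risk-neutral traders, uniform priors, and linear strategies. Their experiments go much further. With Gaussian priors and with risk-averse traders, they find approximate equilibria and observe no cycles. They use the output to compare efficiency across environments, and they certify it by a small utility loss.

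Learning in general games can be arbitrarily complex, but the known constructions design the payoffs. In bilateral bargaining, the mechanism fixes the payoffs, types are one-dimensional and independent, and best responses are monotone. One might therefore hope for a general convergence theorem, or at least an efficient test for convergence. We show that there is no such theorem for SODA with risk-averse traders, and no such test unless P = PSPACE.

### 1.2. Contributions

All results concern the average mechanism with independent finite priors, no overbidding, and the utility $x^\rho$ used by Bichler et al. (2023).

First, we give a small counterexample to convergence (Proposition 1). It has $\rho=1/2$, four prices, and five types per trader. From an open set of initial strategies, no limit point of SODA is an equilibrium, and the time averages do not converge.

Second, we show that any degree of risk aversion lets the market compute (Theorem 1). For fixed rational $\rho\in(0,1)$, we translate a Boolean program in polynomial time into a bid set, two priors, and an initialization.

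- If the program halts, SODA converges to a strict equilibrium that realizes almost all gains from trade.
- Otherwise, SODA never converges and realizes almost none of them.

In both cases, every iterate has exponentially small relative utility loss, so this certificate cannot tell them apart. PSPACE-hardness and a doubly exponential lower bound on the convergence time follow (Corollary 1). The results hold for the discrete-time algorithm with any bounded, non-summable step sizes.

These are worst-case results, and the initialization is part of the instance. We make no claim about the uniform initialization or about NPGA.

Section 2 reviews earlier work, and Sections 3 and 4 introduce the model and the algorithm. Section 5 states the results, whose proofs are in the appendices.

## 2. Related Literature

### 2.1. Bilateral Trade

Chatterjee and Samuelson (1983) derive linear equilibria for uniform priors, including for risk-averse traders. Myerson and Satterthwaite (1983) show that private information generally prevents efficient trade. Satterthwaite and Williams (1989) and Leininger et al. (1989) describe continua of equilibria. Our markets are built around step-function strategies like those of Leininger et al. We use their indifference conditions in reverse: we prescribe the cutoff types and solve for the priors.

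### 2.2. Equilibrium Learning Algorithms

SODA is due to Bichler, Fichtl, and Oberlechner (2022). Much of the theory of learning in auctions concerns first-price rules (Ahunbay et al., 2026; Bürgermeister et al., 2026). Deng et al. (2022) determine when mean-based learners converge in first-price auctions with fixed values, and give examples of non-convergence. Bichler, Lunowa, et al. (2023) study first- and second-price auctions with private values and ask whether gradient dynamics can cycle in other auction games.

The closest results on complexity are those of Andrade et al. (2021, 2022). They show that continuous-time replicator dynamics on specially designed matrix games is Turing complete. For multiplicative weights, they simulate bounded computations with a step size that depends on the horizon. Papadimitriou and Vishnoi (2016) and Chatziafratis et al. (2019) prove PSPACE-hardness for limit cycles and for online gradient descent, respectively. Panageas et al. (2023) give exponential lower bounds for fictitious play in potential games.

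Within auctions, Paes Leme et al. (2024) and Anagnostides et al. (2026) construct complex and chaotic dynamics among autobidders competing for many items. Like us, they need a gadget for negation. To our knowledge, no hardness result was known for predicting learning in a fixed single-item mechanism with two traders and independent private values.

We borrow several standard ideas. Exponential weights behaves like a best reply to the time average (Hofbauer et al., 2009), a property formalized as mean-based learning by Braverman et al. (2018). Our small example is a negative feedback loop of the kind studied by Glass and Pasternack (1978) and Jordan (1993). Making a computation independent of switching speeds comes from asynchronous circuit design (Muller and Bartky, 1959). The new step is to obtain arbitrary wiring from risk aversion and two priors.

## 3. Economic Model

### 3.1. Preliminaries

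Fix $\rho\in(0,1)$ and let $u(x)=x^\rho$. A *market* consists of a finite bid set $A\subset[0,1]$ and independent, finitely supported priors for the buyer's value $v\in[0,1]$ and the seller's cost $c\in[0,1]$. The buyer bids $b\in A$ with $b\le v$, and the seller asks $s\in A$ with $s\ge c$. This restriction keeps surpluses in the domain of $u$. If $b\ge s$, the utilities are

$$u\Big(v-\frac{b+s}{2}\Big)\qquad\text{and}\qquad u\Big(\frac{b+s}{2}-c\Big).$$

Otherwise both are zero. We use the word *bid* for both traders. The reflection $x\mapsto1-x$ exchanges their roles.

A profile $\pi$ assigns a distribution over admissible bids to each type $\theta$. Let $U(\theta,a;\pi)\in[0,1]$ be the interim utility of bid $a$. A bid *trails* by the difference between the best interim utility and its own. In a Bayes-Nash equilibrium (BNE), every type uses only best bids. The BNE is *strict* if these are unique.

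The *relative efficiency* of $\pi$ is

$$\operatorname{eff}(\pi)=\frac{\mathbb E[(v-c)\mathbf 1_{\{b\ge s\}}]}{\mathbb E[(v-c)^+]}.$$

A trader's *relative utility loss* is one minus the ratio of the ex-ante utility to the best-response utility.

We specify priors by positive *masses*. Normalizing them rescales the opponent's interim utilities by a constant. We calculate with masses, while trailing "by more than $\delta$" always refers to normalized priors.

### 3.2. Incentives of Risk-Averse Traders

Let $a_1<\dots<a_N$ be prices, and call $(a_e,a_{e+1})$ *edge* $e$. On an edge, the *eager* bid is the higher price for a buyer and the lower price for a seller. Suppose that seller mass $q_j$ asks $a_j$. A buyer with value $v\ge a_{e+1}$ gains

$$D_e(v;q)=q_{e+1}u(v-a_{e+1})-\sum_{j\le e}q_j\Big[u\Big(v-\frac{a_e+a_j}{2}\Big)-u\Big(v-\frac{a_{e+1}+a_j}{2}\Big)\Big] \tag{1}$$

by being eager on edge $e$.

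**Lemma 1.** *The following statements and their reflections hold.*

*(a) If $a_{e+1}\le v\le v'\le 1$, then $D_e(v';q)-D_e(v;q)\ge\rho\, q_{e+1}(v'-v)$.*

*(b) Moving one unit of seller mass from $a_{f+1}$ to $a_f$ changes $D_e(v;q)$ by*

$$\begin{cases}
0,& f\ge e+2,\\
u(v-a_{e+1}),& f=e+1,\\
u\big(v-\frac{a_e+a_{e+1}}2\big)-u(v-a_e)-u(v-a_{e+1}),& f=e,\\
-\frac14\int_{a_e}^{a_{e+1}}\!\int_{a_f}^{a_{f+1}}u''\big(v-\frac{b+s}2\big)\,ds\,db,& f\le e-1.
\end{cases}$$

*Proof.* We have $u'\ge\rho$ on $(0,1]$, and each bracket in (1) decreases in $v$ by concavity. This gives (a). Part (b) is the difference between the coefficients of $q_f$ and $q_{f+1}$ in (1). ∎

The last case is the source of our results. It vanishes for risk-neutral traders, so that only equal or neighboring edges interact. Under risk aversion, a buyer responds to changes on every lower edge, and a seller to changes on every higher edge.

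## 4. Learning Algorithms

### 4.1. SODA

With the entropic regularizer, SODA maintains dual variables $Y_t$ and sets

$$\pi_t(a\mid\theta)\propto\exp Y_t(\theta,a),\qquad Y_{t+1}(\theta,a)=Y_t(\theta,a)+\eta_tU(\theta,a;\pi_t).$$

We assume $0<\eta_t\le\bar\eta$ and $\sum_t\eta_t=\infty$. This includes the step sizes of Bichler et al. (2023).

Given a profile $\pi^{\rm in}$ and $\delta\in(0,1)$, a *$(\pi^{\rm in},\delta)$-initialization* is any $Y_0$ with

$$\|Y_0-H_0U(\cdot,\cdot\,;\pi^{\rm in})\|_\infty\le1\quad\text{for some}\quad H_0\ge\frac{2+2\bar\eta+\ln(|A|/\delta)}{\delta}. \tag{2}$$

The resulting initial strategies include a nonempty open set of fully mixed profiles.

### 4.2. Responsive Paths

Let $H_t=H_0+\sum_{s<t}\eta_s$. We use logarithmic time $\tau\ge0$ and put $\pi(\tau)=\pi_t$ when $H_t\le H_0e^\tau<H_{t+1}$. Define the average $\bar\pi$ by

$$\frac{d\bar\pi}{d\tau}=\pi-\bar\pi,\qquad\bar\pi(0)=\pi^{\rm in}. \tag{3}$$

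At the start of iteration $t$, it equals $\bar\pi_t=(H_0\pi^{\rm in}+\sum_{s<t}\eta_s\pi_s)/H_t$.

A piecewise constant path is *$\delta$-responsive* if, at all times, each type puts total probability at most $\delta$ on bids that trail by more than $\delta$ against $\bar\pi(\tau)$.

In our markets, each type has one or two *designated* bids. The *leak* of a profile is the largest probability that any type puts on its other bids.

**Lemma 2.** *(a) From a $(\pi^{\rm in},\delta)$-initialization, SODA is $\delta$-responsive. The probability of bids that trail by more than $\delta$ also tends to zero.*

*(b) Suppose that $\pi^{\rm in}$ has no leak, and that all non-designated bids trail by more than $\delta$ against every profile with leak at most $2\delta$. Then, on every $\delta$-responsive path, $\pi$ and $\bar\pi$ have leak at most $\delta$.*

*Proof.* (a) The dual variable $Y_t$ is within $1$ of $H_tU(\cdot,\cdot\,;\bar\pi_t)$. During iteration $t$, utilities against $\bar\pi(\tau)$ change by at most $\bar\eta/H_t$. The probability in question is thus at most $|A|\exp(2+2\bar\eta-H_t\delta)$, and (2) applies.

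(b) While $\bar\pi$ has leak at most $2\delta$, the profile $\pi$ has leak at most $\delta$. By (3), so does $\bar\pi$. The claim follows by continuity. ∎

Fictitious play with initial belief $\pi^{\rm in}$ of weight at least $2/\delta$ is $\delta$-responsive as well.

## 5. Results

### 5.1. Two Risk-Averse Traders with Five Types Each

Let $\rho=1/2$. We measure prices and types in hundredths and take $A=\{30,70,74,90\}$. Table 1 gives the priors.

*Table 1: A market in which learning cycles. The bids of $\pi^{\rm in}$ are in bold.*

| Value | Mass | Designated bids | Cost | Mass | Designated asks |
|---|---|---|---|---|---|
| 50 | 22 | **30** | 26 | 16 | 30, **70** |
| 73 | 1 | **70** | 34 | 20 | **70** |
| 78 | 20 | **70**, 74 | 71 | 5 | **74** |
| 89 | 2 | **74** | 73.99 | 2 | 74, **90** |
| 91 | 3 | **74**, 90 | 80 | 40 | **90** |

**Proposition 1.** *In this market, let $\delta$ be sufficiently small. On every $\delta$-responsive path from $\pi^{\rm in}$, no limit point of $\pi$ is a BNE, and $\bar\pi$ does not converge. In particular, this holds for SODA from an open set of initial strategies.*

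The cycle runs as follows. When the seller with cost 73.99 lowers her ask, the buyer with value 78 raises his bid. The seller with cost 26 then expects better prices. Being risk-averse, she now prefers to secure trade and lowers her ask. For the same reason, the buyer with value 91 raises his bid. This induces the first seller to raise her ask again, and all four moves are undone in turn. Appendix A contains the proof.

### 5.2. Two Risk-Averse Traders with General Priors

A *Boolean program* has $m$ instructions and at most $m$ bits, all initially zero. An *assignment* sets a bit to a constant and jumps to a specified instruction. A *test* jumps to one of two instructions, depending on a bit. There is one *halt* instruction. Let $T\le\infty$ be the number of instructions executed before halting.

Deciding whether $T<\infty$ is PSPACE-hard. Indeed, a space-bounded Turing machine becomes such a program if its tape is stored in the bits, and its state and head position in the instruction number.

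**Theorem 1.** *Fix a rational $\rho\in(0,1)$. Given a Boolean program with $m$ instructions, one can compute in polynomial time a market with rational data and $O(m^2)$ types and bids, a pure profile $\pi^{\rm in}$, and a rational $\delta>0$. Every $\delta$-responsive path from $\pi^{\rm in}$ has the following properties.*

*(a) $\operatorname{eff}(\pi(\tau))\le2^{-m}$ for all $\tau\le T$.*

*(b) If $T=\infty$, no limit point of $\pi$ is a BNE, and $\bar\pi$ does not converge.*

*(c) If $T<\infty$, then $\operatorname{eff}(\pi(\tau))\ge1-2^{-m}$ for all large $\tau$. Moreover, SODA converges to a strict BNE from every $(\pi^{\rm in},\delta)$-initialization.*

*(d) At all times, both traders have relative utility loss at most $2^{-m}$.*

*These properties also hold when the bid set is enlarged to a suitable uniform grid of mesh $2^{-\operatorname{poly}(m)}$.*

**Corollary 1.** *Fix a rational $\rho\in(0,1)$ and step sizes as in Section 4.1.*

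1. *Given a market and $Y_0$ in binary, it is PSPACE-hard to decide whether SODA converges.*
2. *For the same input, it is PSPACE-hard to distinguish runs whose relative efficiency is always below 1% from runs in which it eventually stays above 99%.*
3. *There are markets with $O(m^2)$ types and bids, and initializations, of total bit length $\operatorname{poly}(m)$, with the following property. SODA converges to a BNE of relative efficiency at least $1-2^{-m}$, but its first $\exp(2^{\Omega(m)})$ iterates have relative efficiency at most $2^{-m}$.*

*Proof.* An integer matrix $Y_0$ satisfying (2) is computable in polynomial time. Padding the program to $m\ge7$ gives the first two claims. A binary counter has $2^{\Omega(m)}\le T<\infty$. Since $H_t\le(1+t)H_0$, part (a) covers all $t\le e^T-1$. ∎

The proof of Theorem 1 has three steps.

Appendix B turns the program into a network of threshold units, divided between the buyer and the seller, in which only one unit switches at a time.

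Appendix C realizes this network in a market. The long-range interactions in Lemma 1 are all positive and depend on few parameters, so we cannot prescribe them directly. We instead represent each unit by many gadgets at different prices. Each gadget amplifies its input and can negate it. By inverting a matrix of values of $u''$, we make the gadgets' effects add up to any desired weights.

This requires exponentially precise cancellation, so all gadgets of a unit must switch almost simultaneously. Appendix D shows that they do so forever.

## 6. Conclusions

Independent private values, monotone best responses, and a single item do not make SODA predictable. With risk-averse traders, it can cycle in a very small market, and its long-run behavior from a given initialization is PSPACE-hard to determine. A small utility loss correctly certifies an approximate equilibrium, but it need not say anything about the efficiency that further learning would reach.

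The priors in Theorem 1 are far from the smooth ones used in experiments. Their probabilities span exponentially many scales, and the efficiency gap is relative to exponentially small total gains from trade. The construction also fails at $\rho=1$. We leave open whether hardness persists for the uniform initialization or for priors with bounded densities.

## Appendix A. Proof of Proposition 1

Let $x_1,\dots,x_4$ be the probabilities of the eager bids of the types 73.99, 78, 26, and 91, in this order. Without leak, the masses on the four prices are

$$\text{buyer: }(22,\;21-20x_2,\;5+20x_2-3x_4,\;3x_4),$$
$$\text{seller: }(16x_3,\;36-16x_3,\;5+2x_1,\;42-2x_1).$$

Equation (1) and its reflection give the following gains, with rounded coefficients.

| Type | Comparison | Gain |
|---|---|---|
| buyer 73 | 70 over 30 | $62.35-55.90x_3$ |
| buyer 89 | 74 over 70 | $10.88+7.75x_1+1.18x_3$ |
| seller 34 | 70 over 74 | $125.20-123.20x_2+0.04x_4$ |
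| seller 71 | 74 over 90 | $8.66+34.64x_2-8.32x_4$ |
| seller 73.99 | 74 over 90 | $F_1=0.500+2.000x_2-3.813x_4$ |
| buyer 78 | 74 over 70 | $F_2=-3.642+4.000x_1+2.983x_3$ |
| seller 26 | 30 over 70 | $F_3=-0.836+1.019x_2+0.497x_4$ |
| buyer 91 | 90 over 74 | $F_4=-1.137-4.246x_1+5.841x_3$ |

The first four gains are positive on $[0,1]^4$. By Lemma 1(a), all non-designated bids therefore trail by a positive constant. Lemma 2(b) applies for small $\delta$.

Put $\Phi_i=F_i(\bar x)$, so that $\Phi_i'=F_i(x)-\Phi_i$. There is $\zeta=O(\delta)$ such that $\Phi_i>\zeta$ implies $x_i\ge1-\delta$, and $\Phi_i<-\zeta$ implies $x_i\le\delta$.

Read indices cyclically. If $x_{i-1}\in\{0,1\}$, then $|F_i(x)|>0.18$, and the sign of $F_i$ does not depend on the other variables. For $i=2,3,4$, it favors $x_i=x_{i-1}$. For $i=1$, it favors $x_1=1-x_4$. Hence exactly one type wants to switch in each state of the cycle

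$$1000\to1100\to1110\to1111\to0111\to0011\to0001\to0000\to1000.$$

Since $\bar x(0)=0000$, play starts within $\delta$ of $1000$. We show by induction that it follows this cycle and stays within $\delta$ of each state for time at least $1/2$.

Suppose that type $i$ wants to switch in the current state, and let $g$ be the magnitude of $F_i$ there. In the two preceding states, $F_i$ has the opposite sign and a common magnitude $G$. In the order of the cycle, the pairs $(G,g)$ are approximately

$$(3.64,0.36),\ (0.84,0.18),\ (5.38,0.46),\ (2.50,1.31),$$
$$(3.34,0.66),\ (0.68,0.34),\ (4.70,1.14),\ (3.31,0.50).$$

In each case $G>1.9g$.

When the current state begins, $|\Phi_i|\ge(1-e^{-1})G-O(\delta)$. For the first two states this follows from the initial condition, and for later states from the induction hypothesis. Thus $\Phi_i$ reaches $[-\zeta,\zeta]$ after a finite time of at least

$$\ln\big(1+1.9(1-e^{-1})\big)-O(\delta)>\tfrac12 .$$

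Until then, the other three $\Phi_j$ keep their signs and stay outside this interval. By the end, their magnitudes are at least $0.1(1-e^{-1/2})$. The crossing of $\Phi_i$ takes time $O(\delta)$, which is too short to affect their signs. This completes the induction.

Each $\Phi_i$ thus alternates between positive and negative values bounded away from zero, so $\bar\pi$ does not converge. Every limit point of $\pi$ has leak at most $\delta$ and some $x_i$ within $\delta$ of $0$ or $1$. In a BNE, this would determine $x_{i+1}$, then $x_{i+2}$ and $x_{i+3}$, and finally the opposite value of $x_i$. This is a contradiction. ∎

## Appendix B. Programs as Threshold Networks

A *network* has binary units $i$ and affine functions $F_i$ that take odd integer values on binary states. Unit $i$ is *unstable* in state $\sigma$ if $(2\sigma_i-1)F_i(\sigma)<0$. A *sequential run* is a maximal sequence $\sigma^0,\sigma^1,\dots$ in which each state has at most one unstable unit, and flipping that unit gives the next state.

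**Lemma 3.** *From a program with $m$ instructions, one can compute in polynomial time a network with $n=O(m)$ buyer units and $n$ seller units, and an initial state with a sequential run, such that:*

1. *the functions of each side depend only on the units of the other side;*
2. *successive flips of a unit are at least four steps apart;*
3. *the run is finite if and only if $T<\infty$;*
4. *a distinguished seller unit, the halting unit, is $0$ in $\sigma^k$ for all $k\le T$, and is $1$ in the final state if $T<\infty$.*

*Proof.* We first ignore the two sides. Form a directed graph on the instructions, and add a start vertex that jumps to the first instruction. Subdivide every jump by two auxiliary vertices.

Each vertex $\alpha$ has a unit $c_\alpha$, and each bit has a unit $r$. Let $C=\sum_\alpha c_\alpha$, and let $P_\alpha$ be the sum of the units of the predecessors of $\alpha$. Define two guards, each a literal or a constant.

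- If $\alpha$ directly follows a test, $g_\alpha$ states that this branch is taken. Otherwise $g_\alpha=1$.
- If $\alpha$ directly precedes an assignment, $g'_\alpha$ states that the bit has the assigned value. Otherwise $g'_\alpha=1$.

Set

$$L_\alpha=4(P_\alpha+g_\alpha-C)-1-2g'_\alpha+6c_\alpha,$$
$$L_r=2r-1+2\sum_{\alpha\text{ sets }r\text{ to }1}c_\alpha-2\sum_{\alpha\text{ sets }r\text{ to }0}c_\alpha .$$

Initially, only the start vertex is on. We maintain the invariant that either one vertex or two consecutive vertices are on, and that $g_\alpha=1$ for each of them. Then $P_\alpha\le1$ for all $\alpha$, and the formulas give three rules.

- A vertex that is off is unstable exactly when $C=P_\alpha=g_\alpha=1$.
- A vertex that is on is unstable exactly when a successor is on and $g'_\alpha=1$.
- A bit is unstable exactly when an assignment that is on demands the other value.

So the correct successor turns on, the bit is changed if necessary, and the old vertex turns off. Only one unit is unstable at a time. A vertex directly after a test has no assignment as a neighbor, so its guard stays true while it is on. The run follows the program and ends when only the halt vertex is on. No unit flips twice in a row, since its own coefficient in its function is positive.

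Now replace each unit by a buyer unit and a seller unit with the same initial value. The buyer unit evaluates the original function on the seller units. The seller unit has the function $2\sigma_i-1$, where $i$ is its buyer unit. Each flip becomes two flips. The seller unit of the halt vertex is the halting unit, and all four properties follow. ∎

## Appendix C. Construction of the Market

Throughout, $\operatorname{poly}$ denotes a polynomial in $m$. Constants in $O(\cdot)$ depend only on $\rho$.

### Appendix C.1. Weights

Number the units of each side $1,\dots,n$. Write the function of buyer unit $i$ as $F_i=f_i+\sum_jf_{ij}\sigma_j$, where $j$ ranges over seller units. Add the output function $F_0=2\sigma_{\rm halt}-1$, with coefficients denoted in the same way. For $1\le i,j\le n$ and $0\le r\le n$, put

$$h=\frac1{20(n+1)^2},\qquad y_i=\frac25+ih,\qquad p_{jr}=\frac35+2h\big((j-1)(n+1)+r\big).$$

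The positions $p_{jr}$ lie in $[0.6,\,0.7-2h]$. Define

$$\kappa(y,p)=-\tfrac14u''\Big(y+\frac{p-1}2\Big),\qquad \kappa_i(p)=\kappa(y_i,p),\qquad \kappa_0(p)=\int_{p_{nn}}^{0.9}\kappa\Big(0.9-\frac b2,p\Big)\,db .$$

**Lemma 4.** *For each $j$, the matrix $[\kappa_i(p_{jr})]_{i,r=0}^n$ has an inverse with entries of magnitude at most $2^{\operatorname{poly}}$.*

*Proof.* Let $\alpha_0<\dots<\alpha_n$ in $[1/5,1]$ and $\beta_0<\dots<\beta_n$ in $[0,1]$ have gaps at least $h$. Let $s=2-\rho$. Use $x^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-xt}dt$ and the integral form of the Cauchy–Binet formula:

$$\det[(\alpha_i+\beta_r)^{-s}]=\Gamma(s)^{-n-1}\int_{0<t_0<\dots<t_n}\det[e^{-\alpha_it_k}]\,\det[e^{-\beta_rt_k}]\prod_kt_k^{s-1}\,dt .$$

Let $\Delta(\alpha)=\prod_{i<k}(\alpha_k-\alpha_i)$. The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that

$$\det[e^{-\alpha_it_k}]=\frac{\Delta(\alpha)\Delta(-t)}{\prod_{k=1}^nk!}\int e^{-\operatorname{tr}(\operatorname{diag}(\alpha)V\operatorname{diag}(t)V^*)}\,dV,$$

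where $dV$ is the Haar probability measure on the unitary group of dimension $n+1$. The last integrand is at least $e^{-\sum_kt_k}$. The same holds with $\beta$ in place of $\alpha$, so the two determinants have the same sign. Restricting to $t_k\in[2k+1,2k+2]$ gives

$$\det[(\alpha_i+\beta_r)^{-s}]\ge2^{-\operatorname{poly}}.$$

Now $\kappa(y,p)$ is a positive constant times $(\alpha+\beta)^{-s}$, with $\alpha=y-1/5$ and $\beta=(p-3/5)/2$. Row $0$ of our matrix integrates such rows over an interval of length at least $0.2$, with $y\ge0.45\ge y_n+h$. By linearity in that row, the determinant has magnitude at least $2^{-\operatorname{poly}}$. The entries are $O(1)$, so Cramer's rule finishes the proof. ∎

We can therefore compute nonzero rational weights $w_{jr}$ of polynomial bit length such that

$$\sum_j\Big|\sum_r\kappa_i(p_{jr})w_{jr}-f_{ij}\Big|\le0.01\qquad(0\le i\le n). \tag{4}$$

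These are the weights of the seller units. Define those of the buyer units in the same way from the seller units' functions, with target zero in row $0$. Let $W$ be $2n(n+1)$ plus the sum of the magnitudes of all weights.

### Appendix C.2. Gadgets

Let $\varepsilon\le\min\{h/10,\,2^{-m}/20\}$ be the reciprocal of an integer, to be fixed below. Put $\lambda=\varepsilon^{\lceil4/\rho\rceil}$, so that $\lambda^\rho\le\varepsilon^4$.

For each position $p=p_{ir}$, take the four prices

$$p-\varepsilon^3,\qquad p,\qquad p+\varepsilon,\qquad p+2\varepsilon$$

and their reflections. Call all these prices $a_1<\dots<a_N$. For $1\le e<N$, define the buyer's *cutoff* on edge $e$ by

$$z_e=\begin{cases}y_i+a_{e+1}/2,&\text{if }a_{e+1}>1/2\text{ belongs to a position }p_{ir},\\ a_{e+1}+\lambda,&\text{if }a_{e+1}<1/2.\end{cases}$$

The cutoffs increase with gaps at least $\varepsilon^3/2$, and $a_{e+1}<z_e<0.77$. In the first case, $z_e-a_{e+1}\ge0.05$. The seller's cutoffs are the reflections. In particular, her cutoff on $(p,p+\varepsilon)$ is $p-\lambda$.

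Buyer unit $i$ has one gadget at each position $p=p_{ir}$. A gadget of weight $w$ consists of the three types in Table 2. Each type equals its trader's cutoff on the listed edge, and the endpoints of that edge are its designated bids. Seller units have the reflected gadgets.

*Table 2: A gadget of a buyer unit.*

| Name | Trader | Edge | Mass | Variable |
|---|---|---|---|---|
| reader | buyer | $(p+\varepsilon,p+2\varepsilon)$ if $w>0$; $(p,p+\varepsilon)$ if $w<0$ | $1$ | $x^1$ |
| relay | seller | $(p,p+\varepsilon)$ | $\varepsilon^2$ | $x^2$ |
| emitter | buyer | $(p-\varepsilon^3,p)$ | $\lvert w\rvert\varepsilon^{-3}$ | $x^3$ |

Label the eager bid $1$ and the other bid $0$. If $w<0$, reverse the labels of the relay and the emitter. Each variable is the probability of label $1$.

We add the price $a_{N+1}=0.9$ and three types:

- an *output buyer* with value $0.9+\lambda'$ and mass $\varepsilon^3$, whose designated bids $a_N$ and $0.9$ have labels $0$ and $1$;
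- a buyer with value $1$, mass $\varepsilon^4$, and designated bid $0.9$;
- a seller with cost $0.8$, mass $M$, and designated ask $0.9$.

The numbers $\lambda'\in(0,\varepsilon]$ and $M$ are chosen later. All other buyers will have values below $0.8$, so they never trade with this seller.

Call the gadget types and the output buyer *active*. Each active type has an *input*. It is $x^1-1/2$ for a relay and $x^2-1/2$ for an emitter, with the variables of the same gadget. For all readers of buyer unit $i$, and for the output buyer if $i=0$, it is

$$\Phi_i(x)=f_i+\sum_{j,r}\kappa_i(p_{jr})\,w_{jr}\,x^3_{jr}, \tag{5}$$

where the sum runs over the gadgets of seller units. Readers of seller units have the corresponding inputs.

Let $K\ge2$ be an integer bounding the sum of the absolute coefficients of every input, including its constant. It does not depend on $\varepsilon$. Put $\zeta=10^{-4}/K$.

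### Appendix C.3. Incentives

**Lemma 5.** *One can choose the parameters and add $2N$ types with one designated bid each, in polynomial time, so that the following holds for some $\delta\le\min\{\zeta,\varepsilon\}$ with $\delta\ge2^{-\operatorname{poly}}$. Against every profile with leak at most $2\delta$:*

1. *every non-designated bid trails by more than $\delta$;*
2. *if an active type's input exceeds $\zeta$, its bid $0$ trails by more than $\delta$;*
3. *if its input is below $-\zeta$, its bid $1$ trails by more than $\delta$.*

*The bid set may be $\{a_1,\dots,a_{N+1}\}$ or the uniform grid of mesh $\varepsilon^3h$.*

*Proof.* We first consider profiles without leak. An active type's *incentive* is the gain of label $1$ over label $0$. It is affine in the variables.

*Step 1: Linear terms.* We apply Lemma 1(b) to a gadget of buyer unit $i$ at position $p$. The gadgets of seller units follow by reflection. The two added buyers change each seller's incentive by $O(\varepsilon^3)$, which all error terms below absorb.

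Consider the reader. A seller emitter at $1-p_{jr}$ has mass $|w_{jr}|\varepsilon^{-3}$. The integral in Lemma 1(b) extends over a rectangle of area $\varepsilon^4$, on which

$$v-\frac{b+s}2=y_i+\frac{p_{jr}-1}2+O(\varepsilon).$$

With our labels, the coefficient of $x^3_{jr}$ is thus $\varepsilon w_{jr}(\kappa_i(p_{jr})+O(\varepsilon))$. A seller reader contributes $O(\varepsilon^2)$, because both edges have length $\varepsilon$. A relay contributes $O(\varepsilon^2)$ because of its mass. The reader's incentive is therefore

$$\text{const}+\varepsilon\big(\Phi_i(x)+O(W\varepsilon)\big).$$

The same calculation on the edge $(a_N,0.9)$ gives $\text{const}+\Phi_0(x)+O(W\varepsilon)$ for the output buyer.

Consider the relay, whose cost is $p-\lambda$. Up to $O(\lambda^\rho)$, its own reader changes the gain from being eager by $c_+\varepsilon^\rho x^1$ if $w>0$, and by $-c_-\varepsilon^\rho x^1$ if $w<0$. Here

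$$c_+=2-(3/2)^\rho-(1/2)^\rho\in(0,1),\qquad c_-=1-2^{-\rho}\in(0,1).$$

Its own emitter contributes at most $W\varepsilon^{-3}\lambda^\rho\le W\varepsilon$. Gadgets at lower prices contribute nothing. For gadgets at higher prices, $|u''|=O(h^{-2})$ in the integral, and the products of mass and edge length sum to at most $W$. The relay's incentive is therefore

$$\text{const}+c_\pm\varepsilon^\rho\big(x^1-\tfrac12+O(Wh^{-2}\varepsilon^{1-\rho})\big).$$

Consider the emitter, with value $v\ge p+0.05$. Its own relay lies on the next edge and has coefficient $\varepsilon^2u(v-p)$. Sellers on higher edges contribute nothing. Sellers on lower edges contribute $O(W\varepsilon^3)$, because the emitter's edge has length $\varepsilon^3$. Its incentive is therefore

$$\text{const}+\varepsilon^2u(v-p)\big(x^2-\tfrac12+O(W\varepsilon)\big).$$

Fix $\varepsilon\ge2^{-\operatorname{poly}}$ so that all these errors are at most $\zeta/4$. Up to a constant, every incentive now equals

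$$\gamma\cdot(\text{input}+\text{error}),\qquad|\text{error}|\le\zeta/4, \tag{6}$$

where $2^{-\operatorname{poly}}\le\gamma\le1$ and the error vanishes at $x=0$.

*Step 2: Constant terms.* Put $z_0=a_1$ and $z_N=0.8$. For $1\le e\le N$, add an *anchor* buyer with value $(z_{e-1}+z_e)/2$ and designated bid $a_e$. Add the reflected anchor sellers.

Give the anchor seller at $a_1$ a large mass $Q$. For $e=1,\dots,N-1$, choose the mass of the anchor seller at $a_{e+1}$ to prescribe $D_e(z_e;q)$ at $x=0$. If edge $e$ carries an active buyer, prescribe the value that makes (6) hold without an additional constant. Otherwise prescribe zero. Each edge carries at most one active buyer, and the system is triangular by (1).

The solution has the form $Q\hat q+d$, where $\hat q_1=1$ and $D_e(z_e;\hat q)=0$ for all $e<N$. By (1), the entries of $\hat q$ lie between $2^{-\operatorname{poly}}$ and $2^{\operatorname{poly}}$. The vector $d$ is bounded by $2^{\operatorname{poly}}$ and does not depend on $Q$. So all masses are positive for a sufficiently large $Q\le2^{\operatorname{poly}}$. Choose the anchor buyers' masses by reflection, ignoring the two added buyers. This adds $O(\varepsilon)$ to the sellers' errors in (6), which we may assume is at most $\zeta/8$.

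Choose $M$ so that the output buyer's incentive at $x=0$ is $f_0=-1$. For large $Q$, the sum in (1) is at least $2$, so

$$M\ge(\lambda')^{-\rho}. \tag{7}$$

*Step 3: Other bids.* Against $Q\hat q$, a buyer with value $z_e$ is indifferent on edge $e<N$. By Lemma 1(a), any other buyer type that can use this edge prefers the endpoint closer to its designated bids by at least $Q\,2^{-\operatorname{poly}}$. The remaining seller masses change these comparisons by at most $2^{\operatorname{poly}}$, independently of $Q$. For large $Q$, the preferences thus hold for all $x$. The same argument applies to sellers. Those with cost below $0.8$ earn at most $2\varepsilon^3$ by asking more than $a_N$, so such asks trail as well.

By Lemma 1(a) and (6), the buyer with value $1$ prefers $0.9$ to $a_N$ by at least $\rho M/20-K-1$. This exceeds $1$ for small $\lambda'$. That buyer also ensures that the seller with cost $0.8$ earns at least $\varepsilon^4/10$ by asking $0.9$.

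On the grid, any other bid either trades with nobody or trades with the same opponents as one of the $a_e$, at a worse price. Since $u'\ge\rho$, it trails by at least $2^{-\operatorname{poly}}$.

*Step 4: Precision.* The parameters were chosen in the order $w$, $\zeta$, $\varepsilon$, $Q$, $\lambda'$, $M$. Round the anchor masses and $M$ to polynomially many bits, keeping (7), the preceding margins up to a factor of two, and all errors in (6) below $\zeta/2$. After normalization, all required margins are at least $2^{-\operatorname{poly}}$. Moving a leak of $2\delta$ to the designated bids, using label $0$ for active types, preserves all variables and changes each utility by at most $2\delta$. A sufficiently small $\delta$ completes the proof. ∎

Nothing in this proof is affected if we enlarge $Q$, then decrease $\lambda'$, and then decrease $\delta$, each by a factor of $2^{\operatorname{poly}}$. We use this freedom below.

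## Appendix D. Proof of Theorem 1

Let $\sigma^0,\sigma^1,\dots$ be the run from Lemma 3. Let $i_k$ be the unit that flips between $\sigma^{k-1}$ and $\sigma^k$. From now on, $i$ ranges over the units of both sides.

In $\pi^{\rm in}$, all gadget types of unit $i$ play label $\sigma^0_i$, the output buyer plays label $0$, and the other types play their designated bids. Fix a $\delta$-responsive path. By Lemmas 2 and 5, its leak is at most $\delta$. An active type plays label $1$ with probability at least $1-\delta$ if its input at $\bar x$ exceeds $\zeta$, and label $0$ with that probability if the input is below $-\zeta$. We then simply say that it *plays* that label.

### Appendix D.1. Simulation of the Network

Write $\Phi_i(\tau)=\Phi_i(\bar x(\tau))$. We say that a number *agrees* with label $1$ if it is positive, and with label $0$ if it is negative.

**Lemma 6.** *There are finite times $0=\tau_1<\tau_2<\cdots$, one for each step of the run, with $\tau_{k+1}\ge\tau_k+1.3$ and the following properties.*

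1. *On $[\tau_k,\tau_{k+1})$, all gadget types of units other than $i_k$ play according to $\sigma^k$.*
2. *At some time in this interval, every unit's input agrees with $\sigma^k$ and has magnitude at least $1/2$.*
3. *If the run is finite, all inputs of gadget types eventually agree with the final state and have magnitude greater than $\zeta$.*
4. *$\Phi_0\le-1/2$ for $\tau\le T$. If $T<\infty$, then eventually $\Phi_0\ge1/2$.*

*After the last step $k$ of a finite run, we put $\tau_{k+1}=\infty$.*

*Proof.* We first show that the gadgets of a unit stay synchronized, provided that its input behaves well. We then prove by induction that it does.

*Synchronization.* Fix a unit $i$. Let $\xi^1$ be a binary step function whose jumps are at least $5$ apart, with value $\sigma_i^0$ before time zero. Suppose that, up to the present time, $\Phi_i$ agrees with $\xi^1$ and has magnitude greater than $\zeta$, except in a window of length $3\zeta$ after each jump. Define

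$$\xi^2=\mathbf 1\{\bar\xi^1>1/2\},\qquad\xi^3=\mathbf 1\{\bar\xi^2>1/2\},$$

where the averages follow (3) and start at $\sigma_i^0$.

At a jump of $\xi^1$, its average is within $e^{-5}$ of the old value. So $\xi^2$ follows after a delay in $[\ln(2-2e^{-5}),\ln2]\subset[0.68,0.70]$. The jumps of $\xi^2$ are at least $4.9$ apart, and $\xi^3$ follows after a further delay in $[0.68,0.70]$.

Every reader of the unit plays $\xi^1$ outside the windows. Since (3) discounts the past exponentially,

$$|\bar x^1-\bar\xi^1|\le\zeta+\frac{3\zeta}{1-e^{-4}}\le5\zeta .$$

Hence every relay plays $\xi^2$ unless $|\bar\xi^1-1/2|\le6\zeta$. The average moves through this range at speed at least $0.4$. The exceptions thus form one window of length at most $30\zeta$ per jump. In the same way,

$$|\bar x^2-\bar\xi^2|\le\zeta+\frac{30\zeta}{1-e^{-4}}\le32\zeta .$$

So all emitters of the unit play $\xi^3$, except in one common window of length at most $200\zeta$ per jump. This *emitter window* lies between $1.33$ and $1.43$ time units after the jump of $\xi^1$. None of these bounds depends on the number of earlier jumps.

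*Induction.* By (3) and (5),

$$\frac{d\Phi_i}{d\tau}=\Psi_i-\Phi_i,\qquad\Psi_i(\tau)=\Phi_i(x(\tau)). \tag{8}$$

Whenever all emitters play according to a state $\sigma$, inequality (4) gives $|\Psi_i-F_i(\sigma)|\le0.01+K\zeta$. In that case, $\Psi_i$ has the sign of $F_i(\sigma)$ and $|\Psi_i|\ge0.9$. At all times, $|d\Phi_i/d\tau|\le2K$.

For each unit $i$, let $\xi^1$ jump at those $\tau_k$ with $i_k=i$. By Lemma 3, these jumps are at least $4\cdot1.3>5$ apart. Our induction hypothesis is that the assumption of the synchronization argument holds before $\tau_k$, and that at time $\tau_k$:

- all earlier windows have closed, and the emitters play $\sigma^{k-1}$;
- each $\Phi_i$ with $i\ne i_k$ agrees with $\sigma^{k-1}$ and has magnitude at least $1/2$;
- $\Phi_{i_k}$ has just reached $[-\zeta,\zeta]$, or, if $k=1$, already agrees with $\sigma^1$ and has magnitude at least $0.9$.

This holds at $\tau_1=0$.

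While the emitters play $\sigma^{k-1}$, every $\Psi_i$ agrees with $\sigma^k$. By (8), $\Phi_{i_k}$ crosses $[-\zeta,\zeta]$ within time $3\zeta$ and does not return. The other inputs keep magnitude at least $1/2$. By synchronization and continuity, the emitters therefore keep playing $\sigma^{k-1}$ until the emitter window of $i_k$ opens.

At that time, all inputs agree with $\sigma^k$ and have magnitude at least $0.9(1-e^{-1.32})>0.6$. During the window, they change by at most $400K\zeta=0.04$. When it closes, they still agree with $\sigma^k$ and have magnitude at least $1/2$, and all emitters play $\sigma^k$.

From then on, (8) keeps the inputs of stable units at magnitude at least $1/2$. If $\sigma^k$ has an unstable unit, its input reaches $[-\zeta,\zeta]$ in finite time. This defines $\tau_{k+1}\ge\tau_k+1.3$ and restores the hypothesis. Otherwise, no further switch occurs, and the averages of readers and relays approach their labels up to $\delta$. Claims 1 to 3 follow.

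Finally, (8) also holds for $\Phi_0$, and $\Phi_0(0)\le-0.99$. Until the emitters of the halting unit switch, $\Psi_0\le-0.9$ outside the emitter windows. Each such window changes $\Phi_0$ by at most $0.04$ and is preceded by at least $1.3$ time units without one. Hence $\Phi_0\le-1/2$ during this period. The halting unit first flips at a step $k\ge T+1$, and $\tau_k\ge1.3\,T$. If the run is finite, eventually $\Psi_0\ge0.9$. This proves claim 4. ∎

### Appendix D.2. Efficiency, Convergence, and Utility Loss

*Parts (a) and (c).* Measure gains from trade in masses. The output buyer and the seller with cost $0.8$ have potential gains of at least $0.1\,\varepsilon^3M$. The buyer with value $1$ and that seller have potential gains $0.2\,\varepsilon^4M$. All other pairs together have potential gains at most $R$, the total buyer mass times the total mass of the other sellers.

The number $R$ does not depend on $\lambda'$. By (7), we can choose $\lambda'$ so that $R\le\varepsilon^4M$. The first pair then accounts for all but a fraction $12\varepsilon$ of the potential gains.

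If the output buyer plays label $0$, he bids $a_N<0.8$, so the relative efficiency is at most $12\varepsilon+\delta$. If he plays label $1$, it is at least $1-12\varepsilon-2\delta$. Since $\delta\le\varepsilon\le2^{-m}/20$, Lemma 6(4) gives both efficiency bounds.

If $T<\infty$, Lemmas 5 and 6 show that each type eventually has one fixed bid against which all its other bids trail by more than $\delta$. By Lemma 2(a), SODA converges to this pure profile. The averages have the same limit, which is therefore a strict BNE.

*Part (b).* If $T=\infty$, some unit flips infinitely often. By Lemma 6(2), its input alternates between values at least $1/2$ and at most $-1/2$. So $\bar\pi$ does not converge.

Let $\pi^*$ be a limit point of $\pi$. It has leak at most $\delta$. There are only finitely many pairs $(\sigma^k,i_k)$. By Lemma 6(1), there is thus some $k$ such that all units other than $i_k$ play according to $\sigma^k$ in $\pi^*$.

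Suppose that $\pi^*$ is a BNE, and apply Lemma 5 to it. The input of $i_k$ depends only on other units, so it agrees with $\sigma^k$ and has magnitude at least $0.9$. This forces the readers of $i_k$, then its relays, and then its emitters to play according to $\sigma^k$. But $i_{k+1}\ne i_k$ is unstable in $\sigma^k$. Its readers therefore put probability at least $1-\delta$ on a trailing bid, a contradiction.

*Part (d).* Measure ex-ante utilities in masses. Choose $\delta$ so that its product with the two total masses is at most $1$. The leak then changes ex-ante utilities by $O(1)$. Without leak, only active types can gain by deviating, and by (6) they gain at most $K+1$ per unit of mass. Each trader's loss is therefore $O(KW\varepsilon^{-3})$, independently of $Q$.

On the other hand, the anchor buyer at $a_N$ and the anchor seller at $a_1$ both have mass $Q$. They trade at price $1/2$, with a surplus of at least $0.2$ each. So both ex-ante utilities are at least $Q^2/10$. A sufficiently large $Q\le2^{\operatorname{poly}}$ gives (d). ∎
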